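\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Coordinatewise Guarantees for Sparse Point Process Regression with a Forgetting Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

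\begin{abstract}
We study $\ell_1$-regularized, exponentially weighted logistic regression of a spike train on the lags of a random stimulus. For a static $L$-sparse parameter in dimension $M$, Sheikhattar, Fritz, Shamma and Babadi bounded the Euclidean error under two hypotheses: the spiking probability stays away from $0$ and $1$, and the effective sample size $N$ is at least of order $L^2\log M$. We show that, for parameters of bounded Euclidean norm, either hypothesis can be dropped. At the same time we bound the error of every coordinate, exclude false detections, and allow the parameter to drift. When both hypotheses are dropped, the same estimator recovers the exact sign pattern from $L\,\mathrm{polylog}\,M$ effective samples, provided that the nonzero coefficients exceed a multiple of the regularization level. For its expected log-likelihood variant, the coordinatewise bound holds at the optimal size $L\log M$ without this proviso, and gives the minimax tracking rate. The proofs rest on a dimension-free concentration inequality and on a counting bound for shifted covariates.
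\end{abstract}

\section{Introduction}

A sensory neuron fires stochastically, is driven by few features of the stimulus, and changes its tuning over time. The questions asked of an estimated receptive field usually concern single coefficients: which lags matter, whether they excite or inhibit, and how each of them evolves. A bound on the total estimation error does not settle such questions.

Sheikhattar, Fritz, Shamma and Babadi \cite{SFSB} proposed to estimate the receptive field by maximizing an $\ell_1$-regularized point process log-likelihood with a forgetting factor $\beta$. Building on \cite{Negahban,Haupt}, they proved a Euclidean error bound of order $\sqrt{(1-\beta)L\log M}$ for a static $L$-sparse parameter in $\mathbb{R}^M$. Their theorem needs a spiking probability bounded away from $0$ and $1$, and a memory $1/(1-\beta)$ at least of order $L^2\log M$. The difficulty is that successive covariate vectors are shifts of one another.

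For unweighted linear measurements, shifted designs have been studied extensively. The restricted isometry property holds with order $L\log^2L\log^2M$ rows \cite{KMR}, and fewer logarithms suffice for recovery when the rows are sampled at random \cite{MRW,HPX}. These results give norm bounds, not support recovery in noise. Dual certificates at nearly linear sample size were constructed in \cite{Rauhut} for signals with random signs. The guarantees in \cite{KWB,Pandit} for spike history covariates are also norm bounds.

Coordinatewise guarantees come from a different line of work. Sign recovery from order $L\log M$ samples is known for linear regression with independent Gaussian rows \cite{Wainwright}. The sup-norm bound of \cite{Lounici} needs coherence of order $1/L$, which costs order $L^2\log M$ samples for a random design. For logistic regression, the results of \cite{LSRC,LL} assume an irrepresentability condition and need at least order $L^2\log M$ samples.

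In this paper we prove coordinatewise bounds for the logistic model with shifted covariates. Theorem \ref{thm:1} contains the theorem of \cite{SFSB} up to constants. It needs only one of the two hypotheses above, covers drifting parameters, and identifies the exact order of the Euclidean error. Theorem \ref{thm:2} passes the $L^2$ threshold for the same estimator, for every fixed support and sign pattern. Theorem \ref{thm:3} reaches the optimal order $L\log M$ by using the expected log-likelihood of Ramirez and Paninski \cite{RP}.

Section \ref{sec:prelim} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:app} applies them to tracking, and Section \ref{sec:conc} discusses what remains open. The proofs of the theorems occupy Appendices \ref{app:A}--\ref{app:C}.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

Vectors are written in bold, a prime denotes transposition, and the coordinates of $\mathbb{R}^M$, $M\ge3$, are numbered $0,\dots,M-1$. Put
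\[
\psi(u):=\log(1+e^u),\qquad \phi(u):=\frac{1}{1+e^{-u}} .
\]
Given a stimulus sequence $(s_i)$, the covariate vector in bin $t$ is
\[
\bx_t:=[1,s_{t-1},\dots,s_{t-M+1}]' .
\]
This is the convention of \cite{SFSB} with the stimulus index shifted by one. Conditionally on the stimulus, the spikes $n_1,\dots,n_T$ are independent Bernoulli variables with means $\phi(\bx_t'\bom_t)$. The parameters $\bom_t$ are deterministic. We write $\bom:=\bom_T=[\mu,\theta_1,\dots,\theta_{M-1}]'$ for the current one, and $\sigma_L(\bom)$ for its $\ell_1$ distance from the set of $L$-sparse vectors.

The problem is the following: \emph{from the stimulus and the spikes up to time $T$, estimate every coordinate of $\bom$ and determine which coordinates are nonzero.}

\section{Main Results}\label{sec:main}

We first recall the objective function and analyze its maximizers. We then treat the expected log-likelihood.

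\subsection{The Exponentially Weighted Objective Function}

Divide the record into $K$ windows of $W$ bins, so that $T=KW$. For $0<\beta\le1$ define
\[
N:=\sum_{t=1}^T\beta^{K-\lceil t/W\rceil},\qquad
w_t:=\frac{\beta^{K-\lceil t/W\rceil}}{N},\qquad
\eta:=\sqrt{\frac{\log M}{N}} .
\]
Thus $\sum_tw_t=1$ and $w_t\le1/N$. When $\beta^K\le1/2$, the effective sample size $N$ is within a factor of two of $W/(1-\beta)$. The estimator of \cite{SFSB}, with regularization parameter $\gamma=N\tau$, is
\begin{equation}\label{eq:est}
\widehat{\bom}\in\operatorname*{argmax}_{\bnu\in\mathbb{R}^M}\big\{\ell(\bnu)-\tau\|\bnu\|_1\big\},\qquad
\ell(\bnu):=\sum_tw_t\big\{n_t\bx_t'\bnu-\psi(\bx_t'\bnu)\big\}.
\end{equation}

\subsection{Coordinatewise Stability Analysis}

We make two assumptions throughout, with constants $B,R\ge1$ and $\sigma>0$.

1) The $s_i$ are independent and centered, with $|s_i|\le B$ and $\E s_i^2\ge\sigma^2$.

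2) $\|\bom_t\|_2\le R$ for all $t$.

Fix $d>0$. The letters $c,C,c_0,C_0,\dots$ denote positive constants that depend only on $B,\sigma,R,d$. Unnumbered constants may change from line to line. The bounds are expressed through
\[
b_0:=1,\qquad b_j:=|\theta_j|\quad(j\ge1),\qquad a_j:=\min\{b_j,\tau\},\qquad \rho:=\sum_ja_jb_j,
\]
and through the measures of drift
\[
V_j:=\sum_tw_t|\omega_{t,j}-\omega_j|,\qquad
V:=\sum_tw_t\big\{\|\bom_t-\bom\|_2+|\bx_t'(\bom_t-\bom)|\big\}.
\]
The vector $(V_j)$ has Euclidean norm at most $V$. The quantity $V$ is random, with $\E V\le2B\sum_tw_t\|\bom_t-\bom\|_2$. The environment is \emph{stationary} if $\bom_t=\bom$ for all $t$, in which case the drift terms vanish.

\begin{thm}\label{thm:1}
There are constants $C_0,c_0,C$ with the following property. Suppose that $C_0\eta\le\tau\le c_0$ and $\|\ba\|_1\le R$. Outside an event of probability at most $M^{-d}$, if $V^2\le\tau$, then every solution of (\ref{eq:est}) satisfies
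\begin{equation}\label{eq:coord}
|\widehat\omega_j-\omega_j|\le C\big\{a_j+V_j+(\rho+V)b_j\big\},\qquad 0\le j<M .
\end{equation}
In a stationary environment it also satisfies
\begin{equation}\label{eq:sign}
\widehat\theta_j\ne0\quad\Longrightarrow\quad\theta_j\sgn(\widehat\theta_j)\ge\tau/C,\qquad 1\le j<M,
\end{equation}
and
\begin{equation}\label{eq:two}
C^{-1}\|\ba\|_2\le\|\widehat{\bom}-\bom\|_2+\tau\le C\|\ba\|_2 .
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:B}.
\end{IEEEproof}

\textbf{Remarks.} Theorem 1 of \cite{SFSB} treats a stationary environment under assumption 1), with equal variances and $\beta^K\le1/2$. Its proof uses a centered stimulus and takes $\tau$ of order $\eta$, and we read it in that way. It further assumes both of the following:
\begin{itemize}
\item[(P)] $0<p_{\min}\le\phi(\bx_t'\bom)\le p_{\max}<1$ almost surely;
\item[(F)] $1-\beta\le C'/(L^2\log M)$.
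\end{itemize}

First, (P) makes (F) unnecessary. The support of each $s_i$ has diameter at least $2\sigma$, so that of $\bx_t'\bom$ has diameter at least $2\sigma\|\bth\|_1$. Also $\mu=\E\,\bx_t'\bom$. Hence (P) bounds $\|\bom\|_1$, and with it $\|\bom\|_2$ and $\|\ba\|_1$. It also gives $\rho b_j\le C\tau b_j\le Ca_j$. Therefore, as soon as $N\ge C\log M$, the choice $\tau=C_0\eta$ yields
\[
|\widehat\mu-\mu|\le C\eta,\qquad|\widehat\theta_j-\theta_j|\le C\min\{|\theta_j|,\eta\}\quad\text{for all }j,
\]
whatever the sparsity. Euclidean rates over $\ell_1$ balls are classical \cite{RWY,Negahban}; the point here is that the bound holds for each coordinate.

Second, (F) makes (P) unnecessary. Since $\|\ba\|_1\le(L+1)\tau+\sigma_L(\bom)$, the theorem applies under (F) whenever $\|\bom\|_2$ and $\sigma_L(\bom)$ are bounded. This admits $L$ coefficients of size $L^{-1/2}$. For such a receptive field the constants in (P), and hence the bound of \cite{SFSB}, deteriorate exponentially in $\sqrt L$.

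Third, (\ref{eq:two}) determines the order of the error for each individual $\bom$, up to an additive $\tau$. It implies
\[
\|\widehat{\bom}-\bom\|_2\le C\big\{\tau\sqrt L+\sqrt{\tau\sigma_L(\bom)}\big\},
\]
which is the bound of \cite{SFSB} with the second term smaller by a factor $L^{1/4}$. Fourth, (\ref{eq:sign}) excludes false detections and sign errors, and no incoherence condition is assumed.

\subsection{Sign Recovery Below the Quadratic Threshold}

The condition $\|\ba\|_1\le R$ fails when many more than $1/\tau$ coefficients exceed $\tau$. The next theorem allows nearly $1/\tau^2$ of them.

\begin{thm}\label{thm:2}
There are an absolute constant $\kappa$ and constants $C_0,c_0,C$ with the following property. Consider a stationary environment in which $\bom$ has $L$ nonzero entries and $|\mu|\ge1/R$. Suppose that
\[
\tau\ge C_0\eta,\qquad\tau\sqrt L\le c_0(\log M)^{-\kappa},\qquad\min_{j:\theta_j\ne0}|\theta_j|\ge C_0\tau .
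\]
Then, with probability at least $1-M^{-d}$, the solution of (\ref{eq:est}) is unique, $\sgn\widehat{\bom}=\sgn\bom$, and
\[
|\widehat\omega_j-\omega_j|\le C\big\{a_j+\tau\sqrt L\,b_j\big\},\qquad0\le j<M .
\]
In particular, $\|\widehat{\bom}-\bom\|_2\le C\tau\sqrt L$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:C}.
\end{IEEEproof}

\textbf{Remark.} With $\tau=C_0\eta$, the requirement on the memory is $N\ge CL(\log M)^{2\kappa+1}$. Neither (P) nor (F) is assumed, and the support may have any arithmetic structure. The condition on $\mu$ serves to fix the sign of the intercept, which (\ref{eq:est}) penalizes.

\subsection{The Expected Log-Likelihood}

The experimenter usually chooses the law of the stimulus. Following \cite{RP}, one may then replace the nonlinear part of $\ell$ by its mean:
\begin{equation}\label{eq:est2}
\widetilde{\bom}\in\operatorname*{argmax}_{\bnu\in\mathbb{R}^M}\big\{\widetilde\ell(\bnu)-\tau\|\bnu\|_1\big\},\qquad
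\widetilde\ell(\bnu):=\sum_tw_t\big\{n_t\bx_t'\bnu-\E\psi(\bx_t'\bnu)\big\}.
\end{equation}
The data enter this concave program only through the vector $N\sum_tw_tn_t\bx_t$. That vector is updated exactly by multiplying it by $\beta$ and adding the contribution of the new window.

\begin{thm}\label{thm:3}
There are constants $C_0,c_0,C$ with the following property. Suppose that $\tau\ge C_0\eta$ and $\tau\|\bb\|_1\le c_0$. Outside an event of probability at most $M^{-d}$, if $V\le c_0$, then (\ref{eq:est2}) has a solution, and every solution satisfies
\[
|\widetilde\omega_j-\omega_j|\le C\big\{a_j+V_j+(\tau\|\bb\|_1+V)b_j\big\},\qquad0\le j<M .
\]
In a stationary environment, (\ref{eq:sign}) also holds for $\widetilde{\bom}$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:B}.
\end{IEEEproof}

\textbf{Remark.} If $\bom$ is $L$-sparse, then $\|\bb\|_1\le1+R\sqrt L$. With $\tau=C_0\eta$, the theorem therefore applies once $N\ge CL\log M$, and it gives
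\begin{equation}\label{eq:l2}
\|\widetilde{\bom}-\bom\|_2\le C\Big(\sqrt{L\log M/N}+V\Big).
\end{equation}
The earlier parameters $\bom_t$, $t<T$, need not be sparse.

\section{Application: The Optimal Forgetting Factor}\label{sec:app}

Let $\Omega(L,\delta)$ be the set of paths that satisfy assumption 2), have $\|\bom_t-\bom_{t-1}\|_2\le\delta$ for all $t$, and end at an $L$-sparse vector. Put
\[
N_*:=\min\Big\{T,\Big(\frac{L\log M}{\delta^2}\Big)^{1/3}\Big\},\qquad
r_*:=\sqrt{\frac{L\log M}{N_*}}=\max\Big\{\sqrt{\frac{L\log M}{T}},\,(\delta L\log M)^{1/3}\Big\}.
\]

\begin{cor}\label{cor}
Suppose that $r_*\le c$. Take $W=1$, $\beta=1-1/N_*$ and $\tau=C_0\eta$. For every path in $\Omega(L,\delta)$, we have $\|\widetilde{\bom}-\bom\|_2\le Cr_*$ with probability at least $0.9$. Conversely, if $L\le\sqrt M$ and $M\ge C$, then every estimator has error at least $cr_*$ with probability at least $1/2$ on some path in $\Omega(L,\delta)$.
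\end{cor}

\begin{IEEEproof}
Since $T\ge N_*$, we have $(1-e^{-1})N_*\le N\le N_*$. Moreover,
\[
\E V\le2B\delta\sum_tw_t(T-t)\le C\delta N_*\le Cr_* .
\]
The upper bound follows from Markov's inequality and (\ref{eq:l2}), with $d=3$.

For the converse we use the standard packing argument, as in \cite{RWY}. There is a family of $L$-subsets $U$ of $\{1,\dots,M-1\}$ with pairwise symmetric differences of size at least $L/2$ and with log-cardinality at least $cL\log M$ \cite[Lemma 4.10]{Massart}. Let $h:=c_1\sqrt{\log M/N_*}$ with $c_1\le1$, and take the intercept to be zero. Put $\bth_t:=h\mathbf 1_U$ if $N_*=T$, and $\bth_t:=h\,(1-(T-t)/N_*)_+\mathbf 1_U$ otherwise. These paths belong to $\Omega(L,\delta)$, and their endpoints are at least $c_1r_*/\sqrt2$ apart. As $\psi''\le1/4$, the Kullback--Leibler divergence of the data from its law under the zero path is at most
\[
\tfrac18\sum_t\E(\bx_t'\bom_t)^2\le\tfrac14B^2N_*Lh^2=\tfrac14c_1^2B^2L\log M .
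\]
For small $c_1$, Fano's inequality gives the claim.
\end{IEEEproof}

The case $\delta=0$ shows that the sample size $L\log M$ in Theorem \ref{thm:3} has the optimal order for $L\le\sqrt M$.

\section{Concluding Remarks}\label{sec:conc}

The regularized, exponentially weighted likelihood estimates each coefficient of a receptive field accurately, although its covariates are shifts of one sequence. Some questions are left open. When $\|\ba\|_1$ is large, our result for (\ref{eq:est}) needs a stationary environment, a lower bound on the nonzero coefficients, and extra logarithms whose exponent we have not optimized. Theorem \ref{thm:3} avoids all three, but it needs the law of the stimulus. Finally, like the theorem of \cite{SFSB}, our results concern exact maximizers. They make no claim about the approximate recursive filters of that paper.

\appendices

\section{Concentration and Population Estimates}\label{app:A}

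Only finitely many $s_i$ are involved, and we call their indices \emph{sites}. Let $\sE_i$ integrate out $s_i$, and put
\[
\sE_I:=\prod_{i\in I}\sE_i,\qquad\sD_i:=1-\sE_i,\qquad\sD:=\sum_i\sD_i .
\]
These operators commute. We use Hoeffding's and McDiarmid's inequalities \cite{BLM}. The latter states that if changing $s_i$ changes $F$ by at most $y_i$, then $\mathbb P(|F-\E F|>u)\le2\exp(-2u^2/\sum_iy_i^2)$. One may take $y_i=2\|\sD_iF\|_\infty$.

\begin{lemma}\label{lem:diff}
Let $f=\chi(\bx_t'\bnu)\,x_{t,j_1}\cdots x_{t,j_q}$ with $\chi$ smooth. Let $I$ be a set of nonzero indices that do not occur among $j_1,\dots,j_q$, and let $J$ be a set of nonzero indices that occur exactly once. Then
\[
\Big\|\prod_{k\in I}\sD_{t-k}\prod_{k\in J}\sE_{t-k}\,f\Big\|_\infty\le B^q\,\|\chi^{(|I|+|J|)}\|_\infty\prod_{k\in I\cup J}2B|\nu_k| .
\]
\end{lemma}

\begin{IEEEproof}
The operator attached to $k$ annihilates $f$ when $\nu_k=0$. We may therefore replace $\chi(\bx_t'\bnu)$ by its mixed difference between the values $\nu_k$ and $0$, for $k\in I\cup J$. This difference is at most $\|\chi^{(|I|+|J|)}\|_\infty\prod_kB|\nu_k|$, and each operator has norm at most $2$.
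\end{IEEEproof}

The next inequality concerns sums whose $i$th term is centered in $s_i$ but may depend on all the other variables. Such sums are bounded in \cite{BKZ,NN} in terms of the largest influence of a single variable, which is too large here. We use the operator $\sD$ instead. The proof relies on the familiar representation of the noise semigroup by random restrictions; compare \cite{IHV}.

\begin{lemma}\label{lem:div}
Let $h_i$ be bounded functions of the stimulus with $\sE_ih_i=0$ and $\|\sD h_i\|_\infty\le y_i$. Then, for $p\ge2$ and an absolute constant $C$,
\[
\Big\|\sum_ih_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_iy_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $I_u$ contain each site independently with probability $u$, and let $\E_{I_u}$ average over this set. We claim that
\begin{equation}\label{eq:repr}
\sum_ih_i=\int_0^1\E_{I_u}\Big[\sum_{i\in I_u}\sE_{I_u\setminus\{i\}}\sD h_i\Big]\frac{du}{u}.
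\end{equation}
Indeed, $h_i$ is the sum of its Hoeffding components $\prod_{k\in A}\sD_k\prod_{k\notin A}\sE_k\,h_i$ over the sets $A\ni i$. The operator $\sD$ multiplies such a component by $|A|$, and the average over $I_u$ multiplies it by $u(1-u)^{|A|-1}$. Since $\int_0^1|A|(1-u)^{|A|-1}du=1$, (\ref{eq:repr}) follows.

Fix $I$ and the variables outside $I$. The terms $\sE_{I\setminus\{i\}}\sD h_i$, $i\in I$, are then independent, centered and bounded by $y_i$. By Hoeffding's inequality, their sum has $L^p$ norm at most $C\sqrt p\,(\sum_{i\in I}y_i^2)^{1/2}$. The average of this bound over $I=I_u$ is at most $C\sqrt{pu}\,(\sum_iy_i^2)^{1/2}$. Apply Minkowski's inequality to (\ref{eq:repr}) and use $\int_0^1u^{-1/2}du=2$.
\end{IEEEproof}

Call an event \emph{likely} if its probability is at least $1-M^{-d-10}$, and put $\zeta:=\eta\|\bb\|_1$.

\begin{lemma}\label{lem:conc}
Let $f_t=\chi(\bx_t'\bnu_t)\,x_{t,j_1}\cdots x_{t,j_q}$, where $q\le4$, $\chi\in\{\phi,\phi',\phi'',\phi'''\}$, and the $\bnu_t$ are deterministic with $\|\bnu_t\|_2\le R$. Each of the following bounds is likely.
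\begin{itemize}
\item[(a)] $|\sum_tw_t\sD_{t-k}f_t|\le C\eta$, for any fixed $k\ge1$.
\item[(b)] $|\sum_tw_t(f_t-\E f_t)|\le C\zeta$, if $\bnu_t=\bom$ for all $t$.
\item[(c)] $|\sum_tw_t(f_t-\E f_t)|\le C(\eta+\zeta b_k)$, if $\bnu_t=\bom$ for all $t$ and $k$ occurs exactly once among $j_1,\dots,j_q$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Put $u=\bx_t'\bnu_t$. For $l\ge1$, Taylor's formula gives $\sD_{t-l}\chi(u)=\chi'(u)\nu_{t,l}x_{t,l}+O(\nu_{t,l}^2)$. The sum of these terms over $l\notin\{0,j_1,\dots,j_q\}$ is $\chi'(u)(u+O(1))+O(1)$. This is bounded, because $\chi'$ decays exponentially. The remaining lags, at most four, contribute $O(1)$ to $\sD f_t$. Hence $\|\sD f_t\|_\infty\le C$. Apply Lemma \ref{lem:div} to $h_{t-k}=w_t\sD_{t-k}f_t$ with $p$ a multiple of $\log M$, and use $\sum_tw_t^2\le1/N$ and Markov's inequality.

(b) Let $\bar b_l:=b_l+\mathbf 1\{l\in\{j_1,\dots,j_q\}\}$ for $1\le l<M$, and $\bar b_l:=0$ for other integers $l$. Lemma \ref{lem:diff} gives $\|\sD_if_t\|_\infty\le C\bar b_{t-i}$. By Young's inequality, the vector $(\sum_tw_t\bar b_{t-i})_i$ has Euclidean norm at most $5\|\bb\|_1/\sqrt N$. Now use McDiarmid's inequality.

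(c) For $k=0$ this follows from (b). Otherwise write $f_t=\sD_{t-k}f_t+\sE_{t-k}f_t$ and use (a) for the first part. Lemma \ref{lem:diff} gives $\|\sD_i\sE_{t-k}f_t\|_\infty\le Cb_k\bar b_{t-i}$. The argument for (b) therefore applies to the second part, with the extra factor $b_k$.
\end{IEEEproof}

Define the population information matrix and the population gradient by
\[
\bH(\bnu):=\sum_tw_t\E\big[\phi'(\bx_t'\bnu)\bx_t\bx_t'\big],\qquad
\bg(\bD):=\sum_tw_t\E\big[\bx_t\{\phi(\bx_t'\bom)-\phi(\bx_t'(\bom+\bD))\}\big].
\]

\begin{lemma}\label{lem:pop}
Let $\|\bnu\|_2\le R+1$.
\begin{itemize}
\item[(a)] $c\mathbf I\preceq\bH(\bnu)\preceq C\mathbf I$. For distinct $j,k\ge1$, $|H_{jk}(\bnu)|\le C|\nu_j\nu_k|$ and $|H_{0k}(\bnu)|\le C|\nu_k|$.
\item[(b)] For $j\ge1$, $\sum_tw_t\E[x_{t,j}\phi(\bx_t'\bnu)]=m_j(\bnu)\nu_j$, where $c\le m_j(\bnu)\le C$.
\item[(c)] Let $\mathbf A$ be a symmetric matrix with $c\mathbf I\preceq\mathbf A\preceq C\mathbf I$ and $|A_{jk}|\le Cu_ju_k$ for $j\ne k$, where $u_j\ge0$ and $\|\mathbf u\|_2\le C$. Then $|(\mathbf A^{-1})_{jk}|\le C(\mathbf 1\{j=k\}+u_ju_k)$.
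\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) For a unit vector $\mathbf u$ we have $\E(\bx_t'\mathbf u)^2\ge\min\{1,\sigma^2\}$ and $\E(\bx_t'\mathbf u)^4\le C$. Also $\mathbb P(|\bx_t'\bnu|>y)\le C/y^2$. By the Cauchy--Schwarz inequality, for a large constant $y$ the event $|\bx_t'\bnu|\le y$ carries at least half of $\E(\bx_t'\mathbf u)^2$. On that event $\phi'(\bx_t'\bnu)\ge\phi'(y)$, which proves the lower bound. The upper bound follows from $\phi'\le1/4$, and the entrywise bounds from Lemma \ref{lem:diff}.

(b) Since $x_{t,j}$ is centered, the identity holds with
\[
m_j(\bnu)=\sum_tw_t\E\Big[x_{t,j}^2\int_0^1\phi'(\bx_t'\bnu-u\nu_jx_{t,j})\,du\Big].
\]
Now use (a) and the inequality $\phi'(u+h)\ge e^{-|h|}\phi'(u)$.

(c) Write $\mathbf A=\mathbf A_0+\mathbf A_1$, where $\mathbf A_0$ is the diagonal part. Then
\[
\mathbf A^{-1}=\mathbf A_0^{-1}-\mathbf A_0^{-1}\mathbf A_1\mathbf A_0^{-1}+\mathbf A_0^{-1}\mathbf A_1\mathbf A^{-1}\mathbf A_1\mathbf A_0^{-1},
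\]
and row $j$ of $\mathbf A_1$ has Euclidean norm at most $Cu_j$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:1} and \ref{thm:3}}\label{app:B}

Both proofs show that the gradient of the objective is close to $\bg$ and then apply a deterministic lemma. The localization step of that lemma is the usual one for decomposable penalties \cite{Negahban}.

\begin{lemma}\label{lem:det}
There is a constant $C_1\ge1$ with the following property. Let $\tau\le1$, let $f$ be concave and continuously differentiable on $\mathbb R^M$, and let $\be\in\mathbb R^M$ and $y$ satisfy $C_1(\tau\|\ba\|_1+\|\be\|_2^2)<y\le1$. Suppose that
\begin{equation}\label{eq:close}
\|\nabla f(\bom+\bD)-\bg(\bD)-\be\|_\infty\le\tau/2\quad\text{on}\quad\mathcal K:=\{\bD:\|\bD\|_2^2+\tau\|\bD\|_1\le y\}.
\end{equation}
Then $f-\tau\|\cdot\|_1$ has a maximizer, and every maximizer $\bnu=\bom+\bD$ satisfies
\begin{equation}\label{eq:det1}
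|\Delta_j|\le C\{a_j+|e_j|+(\rho+\|\be\|_2)b_j\},\qquad0\le j<M,
\end{equation}
as well as
\begin{equation}\label{eq:det2}
\sgn(\nu_j)\{m_j(\bom)\theta_j+e_j\}\ge\tau/2+c|\nu_j|\qquad\text{if }j\ge1\text{ and }\nu_j\ne0 .
\end{equation}
If $\be=0$, then also $\|\ba\|_2\le\tau+C\|\bD\|_2$.
\end{lemma}

\begin{IEEEproof}
We have $\bg(\bD)=-\bar{\bH}\bD$, where $\bar{\bH}:=\int_0^1\bH(\bom+u\bD)\,du$. For $\bD\in\mathcal K$, integrating (\ref{eq:close}) along the segment from $0$ gives
\[
f(\bom+\bD)-f(\bom)\le-c\|\bD\|_2^2+\|\be\|_2\|\bD\|_2+\tfrac\tau2\|\bD\|_1 .
\]
Suppose that the penalized objective at $\bom+\bD$ is at least its value at $\bom$. Since $|\omega_j|-|\omega_j+\Delta_j|\le2\min\{|\omega_j|,|\Delta_j|\}-|\Delta_j|$, we obtain
\[
c\|\bD\|_2^2+\tfrac\tau2\|\bD\|_1\le\|\be\|_2\|\bD\|_2+\sum_j2\tau\min\{|\omega_j|,|\Delta_j|\}.
\]
The $j$th summand is at most $\frac c2\Delta_j^2+C\tau a_j$. Hence, for a suitable $C_1$,
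\[
\|\bD\|_2^2+\tau\|\bD\|_1\le C_1(\tau\|\ba\|_1+\|\be\|_2^2)<y .
\]
The set of all $\bD$ at which the objective is at least its value at $\bD=0$ is closed and convex. We have shown that it misses the boundary of $\mathcal K$, so it lies inside $\mathcal K$. Thus maximizers exist, and (\ref{eq:close}) applies to them.

Let $\bnu=\bom+\bD$ be a maximizer and write $\bg=\bg(\bD)$. The optimality conditions give $|g_j+e_j|\le3\tau/2$ for all $j$, and $\sgn(\nu_j)(g_j+e_j)\ge\tau/2$ when $\nu_j\ne0$. For $j\ge1$, Lemma \ref{lem:pop}(b) gives
\[
g_j=m_j(\bom)\theta_j-m_j(\bnu)\nu_j,
\]
and (\ref{eq:det2}) follows. Put $u_j:=b_j+|e_j|$. By (\ref{eq:det2}), $|\nu_j|\le Cu_j$ and hence $|g_j|\le Cu_j$ for $j\ge1$. Combining this with $|g_j|\le3\tau/2+|e_j|$, we get $|g_j|\le C(a_j+|e_j|)$ for all $j\ge0$.

By Lemma \ref{lem:pop}(a), part (c) of that lemma applies to $\bar{\bH}$ with this vector $\mathbf u$. Therefore
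\[
|\Delta_j|\le C|g_j|+Cu_j\sum_ku_k|g_k|\le C(a_j+|e_j|)+Cu_j(\rho+\|\be\|_2).
\]
As $\rho+\|\be\|_2\le C$, this proves (\ref{eq:det1}).

Finally, let $\be=0$ and $j\ge1$. Then $|g_j|\ge\tau/2$ if $\nu_j\ne0$, and $|g_j|\ge cb_j$ if $\nu_j=0$. So $\|\ba\|_2\le\tau+C\|\bg\|_2\le\tau+C\|\bD\|_2$.
\end{IEEEproof}

\subsection{Spiking Noise and Drift}

Let $\bxi:=\sum_tw_t\bx_t\{n_t-\phi(\bx_t'\bom_t)\}$. By Hoeffding's inequality, applied conditionally on the stimulus, $|\xi_j|\le C\eta$ is likely for each $j$.

Put $y_t:=\phi(\bx_t'\bom_t)-\phi(\bx_t'\bom)$, and define
\[
e_0:=\sum_tw_ty_t,\qquad e_j:=\sum_tw_t\sE_{t-j}[x_{t,j}y_t]\quad(j\ge1).
\]
Apply Lemma \ref{lem:conc}(a) once with $\bnu_t=\bom_t$ and once with $\bnu_t=\bom$. On an intersection of at most $3M$ likely events,
\begin{equation}\label{eq:drift}
\Big\|\sum_tw_t\bx_t\{n_t-\phi(\bx_t'\bom)\}-\be\Big\|_\infty\le C\eta .
\end{equation}
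The function $(z,u)\mapsto\E[s_i\phi(u+zs_i)]$ has $z$-derivative bounded by $C$ and, as $s_i$ is centered, $u$-derivative bounded by $C|z|$. The term $\sE_{t-j}[x_{t,j}y_t]$ is a difference of two of its values. Their first arguments are $\omega_{t,j}$ and $\theta_j$. Their second arguments differ by at most $|\bx_t'(\bom_t-\bom)|+B|\omega_{t,j}-\theta_j|$. Together with $|e_0|\le V$, this gives
\begin{equation}\label{eq:e}
|e_j|\le C(V_j+Vb_j)\quad(0\le j<M),\qquad\|\be\|_2\le CV .
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}

By (\ref{eq:e}) and the hypotheses, we may take $y=C_2\tau$ in Lemma \ref{lem:det}, where $C_2$ does not depend on $C_0$ or $c_0$. On $\mathcal K$ we then have $\|\bD\|_1\le C_2$ and $\|\bD\|_2^2\le C_2\tau$. At most $R/\tau$ of the $b_j$ exceed $\tau$, and the others sum to at most $R$. So $\|\bb\|_1\le C/\sqrt\tau$, and
\begin{equation}\label{eq:zeta}
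\zeta\|\bD\|_2\le C\eta\qquad\text{on }\mathcal K .
\end{equation}

In view of (\ref{eq:drift}), it remains to compare $\sum_tw_tx_{t,j}\{\phi(\bx_t'(\bom+\bD))-\phi(\bx_t'\bom)\}$ with its mean, uniformly on $\mathcal K$. Expand $\phi$ to third order. The deviation of the term of order $q\in\{1,2,3\}$ is
\[
\frac1{q!}\sum_{k_1,\dots,k_q}\Delta_{k_1}\cdots\Delta_{k_q}\sum_tw_t(f_t-\E f_t),\qquad
f_t=\phi^{(q)}(\bx_t'\bom)\,x_{t,j}x_{t,k_1}\cdots x_{t,k_q}.
\]
If $k_1$ occurs once among $j,k_1,\dots,k_q$, use Lemma \ref{lem:conc}(c). These tuples contribute at most $C(\eta+\zeta\sum_kb_k|\Delta_k|)$. For the other tuples use Lemma \ref{lem:conc}(b). Since $k_1$ then equals one of the other indices, they contribute at most $C\zeta\|\bD\|_\infty$. By (\ref{eq:zeta}), both contributions are at most $C\eta$.

The Taylor remainder is at most $C\sum_tw_t(\bx_t'\bD)^4$, whose mean is at most $C\|\bD\|_2^4\le C\tau^2$. By McDiarmid's inequality, each weighted average of a product of four covariates is likely to be within $C\eta$ of its mean. So the remainder is at most $C(\tau^2+\eta\|\bD\|_1^4)$.

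We have used fewer than $M^{10}$ likely events, none of which depends on $\bD$. On their intersection, the left side of (\ref{eq:close}) with $f=\ell$ is at most $C(\eta+\tau^2)$. This is at most $\tau/2$ when $C_0$ is large and $c_0$ is small. Now (\ref{eq:coord}) follows from (\ref{eq:det1}) and (\ref{eq:e}).

In a stationary environment $\be=0$. Then (\ref{eq:sign}) follows from (\ref{eq:det2}). The upper bound in (\ref{eq:two}) follows from (\ref{eq:coord}) and $\rho\le\|\ba\|_2\|\bb\|_2$, and the lower bound is the last claim of Lemma \ref{lem:det}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:3}}

We have
\[
\nabla\widetilde\ell(\bom+\bD)-\bg(\bD)=\sum_tw_t\bx_t\{n_t-\phi(\bx_t'\bom)\}+\sum_tw_t\big\{\bx_t\phi(\bx_t'\bom)-\E[\bx_t\phi(\bx_t'\bom)]\big\},
\]
which does not depend on $\bD$. Use (\ref{eq:drift}) and (\ref{eq:e}) for the first sum, and Lemma \ref{lem:conc}(c) for the second. With probability at least $1-M^{-d}$, the right side is within $C\eta$ in the sup-norm of a vector $\widetilde{\be}$ with
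\[
|\widetilde e_j|\le C\{V_j+(V+\zeta)b_j\}.
\]
Each of $\zeta$, $\rho$ and $\tau\|\ba\|_1$ is at most $\tau\|\bb\|_1\le c_0$. For large $C_0$ and small $c_0$, Lemma \ref{lem:det} therefore applies with $\widetilde{\be}$ and $y=1$, and (\ref{eq:det1}) gives the stated bound. In a stationary environment $|\widetilde e_j|\le Cc_0|\theta_j|\le m_j(\bom)|\theta_j|/2$ for $j\ge1$, so (\ref{eq:det2}) gives (\ref{eq:sign}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:2}}\label{app:C}

We use the primal-dual witness method of \cite{Wainwright}. The witness is expanded in a series whose terms are bounded by their moments, as was done for linear Fourier measurements in \cite{CRT}. The nonlinearity makes the terms tree-shaped, as in \cite{BaLM}, where the matrix has independent entries. The main step here is a count that handles the shift structure.

Let $S$ be the support of $\bom$, so that $0\in S$ and $|S|=L$. Put
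\[
\epsilon:=\tau\sqrt L,\qquad v_j:=L^{-1/2}+b_j\quad(0\le j<M).
\]
Then $\sum_{j\in S}v_j^2\le C$, $\|\bb\|_1\le C\sqrt L$ and $L/N\le\epsilon^2$.

If $L\tau\le1$, Theorem \ref{thm:1} applies, with $\rho\le C\epsilon$. It gives the error bound, and the signs then follow from the lower bounds on $|\mu|$ and $|\theta_j|$. For uniqueness in this case, suppose that there were two solutions. They have the same values $\bx_t'\widehat{\bom}$, because $\psi$ is strictly convex, and hence the same $\ell_1$ norm. The objective is then constant on the line through them until some coordinate in $S$ vanishes. That point would be a solution with the wrong sign pattern, which is impossible.

From now on we assume $\tau>1/L\ge1/M$. Then $M\ge L>c_0^{-2}$, so $M$ exceeds any given constant once $c_0$ is small.

\subsection{A Counting Lemma}

A \emph{diagram} consists of finitely many \emph{rows}, each of which owns finitely many \emph{slots}. We write $r(h)$ for the row of slot $h$. Some slots are joined in pairs, called \emph{links}, and the links form a forest on the set of rows. Each unlinked slot is either a \emph{root} or a \emph{terminal}, and each tree of the forest has at most one root. Finally, the set of all slots is partitioned into \emph{blocks} of size at least two.

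Fix $\Sigma\subset\mathbb Z$ with $|\Sigma|\le\Lambda\le N$, and fix $j\in\Sigma$. A \emph{labeling} gives each row $r$ a time $t_r\in\{1,\dots,T\}$ and each slot $h$ a lag $k_h\in\Sigma$. The \emph{site} of $h$ is $t_{r(h)}-k_h$. The labeling is \emph{admissible} if linked slots have the same lag, all roots have lag $j$, and slots in the same block have the same site.

\begin{lemma}\label{lem:count}
Consider a diagram with $p$ roots, in which $m$ rows share a block with some other row. Let each terminal $h$ carry a weight $u_h:\Sigma\to[0,\infty)$ with $\sum_ku_h(k)^2\le1$ and $u_h(j)\le\alpha$, where $\alpha\ge\Lambda^{-1/2}$. Then
\[
\sum_{\text{admissible labelings}}\ \prod_rw_{t_r}\prod_{\text{terminals }h}u_h(k_h)\le\alpha^p\,(\Lambda/N)^{m/2}.
\]
\end{lemma}

\begin{IEEEproof}
Regard the $t_r$ as independent random variables with law $w$. Any $q$ linearly independent linear forms in them take prescribed values with probability at most $N^{-q}$. To see this, condition on all but $q$ suitably chosen variables.

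\emph{Step 1: elimination of the lags.} For a link $e$, let $d_e$ be the difference of the times of its two rows. The forms $d_e$ are linearly independent, because the links form a forest. Let $\Gamma$ be the multigraph whose vertices are the blocks and whose edges are the links; loops count as cycles. In an admissible labeling, the sites at the two ends of $e$ differ by $\pm d_e$.

In each component of $\Gamma$ choose a spanning tree and a base slot $h_0$. Every slot $h$ of the component then has lag
\begin{equation}\label{eq:form}
k_h=k_{h_0}+F_h,\qquad F_h:=t_{r(h)}-t_{r(h_0)}+\sum_e\pm d_e,
\end{equation}
where the sum runs along the spanning tree from the block of $h_0$ to that of $h$. If $h$ and $h'$ share a block, then $F_h-F_{h'}=t_{r(h)}-t_{r(h')}$. So the forms $F_h$ span a space of dimension at least $m/2$.

A component without cycles has at least two unlinked slots, since every block has size at least two. We treat the components as follows, bounding by $1$ every weight that is not mentioned.
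\begin{itemize}
\item[(i)] \emph{No root, and a cycle.} One chosen cycle forces a nonzero form $\sum\pm d_e$ to vanish. We call this form \emph{hard}. Summation over the base lag costs a factor $\Lambda$.
\item[(ii)] \emph{No root, no cycle.} Bound the product of two terminal weights by the average of their squares. In each of the two resulting terms, take as base the terminal whose weight is squared. Summation over the base lag then costs a factor at most $1$.
\item[(iii)] \emph{At least two roots.} Take one root as base. The forms $F_h$ of the other roots must vanish, and we call them hard.
\item[(iv)] \emph{One root, and a cycle.} Take the root as base. One chosen cycle gives a hard form.
\item[(v)] \emph{One root, no cycle.} Take the root as base, and keep the weight $u_h(j+F_h)$ of one terminal. We call this form $F_h$ \emph{soft}.
\end{itemize}
Let $\mathcal Z$ be the family of hard forms. Families are counted with multiplicity.

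\emph{Step 2: splitting the soft forms.} We claim that the soft forms can be divided into families $\mathcal Y_0,\mathcal Y_1,\mathcal Y_2$ such that $\mathcal Y_0$ lies in the span of $\mathcal Z$, while $\mathcal Z\cup\mathcal Y_1$ and $\mathcal Z\cup\mathcal Y_2$ are each linearly independent.

Call a form from (iii) or (v) \emph{external} if $r(h)$ and $r(h_0)$ lie in different trees of the forest. This is always so in (iii). Call all other hard or soft forms \emph{internal}. They lie in the span $\mathcal D$ of the $d_e$. It suffices to split the external forms modulo $\mathcal D$ and the internal forms within $\mathcal D$.

Modulo $\mathcal D$, the external forms are the incidence vectors of the edges of a loopless multigraph on the trees of the forest. Orient a soft edge away from the tree of its root, and a hard edge towards the tree of its base root. Every tree has out-degree at most one, and the head of a hard edge has out-degree zero. The cycles of this multigraph are therefore directed and disjoint, and they contain only soft edges. Put one edge of each cycle in $\mathcal Y_2$, and all other external soft forms in $\mathcal Y_1$. Neither family forms a cycle together with the hard edges, as required.

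In the basis $(d_e)$, a given $d_e$ occurs in at most two internal forms. One is the form supplied by the component of $\Gamma$ that contains $e$. The other is the soft form whose root lies in the tree that contains $e$. Call two internal forms adjacent if they share a basis vector. A linear dependence that involves a form must involve all its neighbors. So every minimal dependent family is a connected component for this adjacency, and these families are disjoint.

The internal hard forms are nonzero and have disjoint supports, so each minimal dependent family contains a soft form. If it contains exactly one, put that form in $\mathcal Y_0$. If it contains several, put one of them in $\mathcal Y_2$. Put all remaining internal soft forms in $\mathcal Y_1$. This proves the claim.

\emph{Step 3: summation.} Fix the base lags. Let $\mathcal A$ be the event that the hard forms vanish and that all lags (\ref{eq:form}) lie in $\Sigma$. For $i=1,2$, extend $\mathcal Z\cup\mathcal Y_i$ by forms $F_h$ to an independent family of size $q\ge m/2$. On $\mathcal A$, each added form has at most $\Lambda$ possible values. Hence
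\[
\E\Big[\mathbf 1_{\mathcal A}\prod_{F_h\in\mathcal Y_i}u_h(j+F_h)^2\Big]\le N^{-q}\Lambda^{q-|\mathcal Z|-|\mathcal Y_i|}\le(\Lambda/N)^{m/2}\Lambda^{-|\mathcal Z|-|\mathcal Y_i|}.
\]
The forms in $\mathcal Y_0$ vanish on $\mathcal A$, so each of their weights is at most $\alpha$. Let $m_0$ be the number of components of type (i). By the Cauchy--Schwarz inequality, the whole sum is at most
\[
(\Lambda/N)^{m/2}\,\alpha^{|\mathcal Y_0|}\,\Lambda^{-(|\mathcal Y_1|+|\mathcal Y_2|)/2}\,\Lambda^{-(|\mathcal Z|-m_0)} .
\]
There is one soft form for each root in a component of type (v). Also, $|\mathcal Z|-m_0$ is at least half the number of the other roots. Since $\Lambda^{-1/2}\le\alpha$, the lemma follows.
\end{IEEEproof}

\subsection{The Series and Its Moments}

Write $\bH:=\bH(\bom)$, and define
\[
\widehat{\bH}:=\sum_tw_t\phi'(\bx_t'\bom)\bx_t\bx_t',\qquad\bZ:=\widehat{\bH}-\bH,\qquad
\mathbf T_q[\mathbf u_1,\dots,\mathbf u_q]:=\sum_tw_t\bx_t\frac{\phi^{(q)}(\bx_t'\bom)}{q!}\prod_{i=1}^q\bx_t'\mathbf u_i .
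\]
Let $\bP$ be the matrix $(\bH_{SS})^{-1}$, padded with zeros outside $S\times S$. By Lemma \ref{lem:pop},
\begin{equation}\label{eq:P}
|P_{kl}|\le C(\mathbf 1\{k=l\ne0\}+v_kv_l)\quad(k,l\in S),\qquad\sum_l|P_{kl}|v_l\le Cv_k .
\end{equation}
Define $\bD_1:=\bP(\bxi-\tau\sgn\bom)$ and, for $n\ge2$,
\begin{equation}\label{eq:rec}
\bG_n:=\bZ\bD_{n-1}+\sum_{q=2}^n\ \sum_{\substack{n_1+\dots+n_q=n\\ n_i\ge1}}\mathbf T_q[\bD_{n_1},\dots,\bD_{n_q}],\qquad\bD_n:=-\bP\bG_n .
\end{equation}

\begin{lemma}\label{lem:mom}
There is an absolute constant $\kappa_0$ such that, for even $p\ge2$, $0\le j<M$ and $k,l\in S$, each of
\[
\E\big(G_{n,j}/v_j\big)^p\ \ (n\ge2),\qquad\E\sum_tw_t(\bx_t'\bD_n)^p\ \ (n\ge1),\qquad\E\big[\{\bZ(\bP\bZ)^{n-1}\}_{kl}\big]^p\ \ (n\ge1)
\]
is at most $\{(Cnp)^{\kappa_0}\epsilon\}^{np}$.
\end{lemma}

\begin{IEEEproof}
Call a factor \emph{harmless} if it is at most $(Cnp)^{O(np)}$, with an absolute constant in the exponent. We treat $G_{n,j}$ first.

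\emph{Step 1: trees.} Unfolding (\ref{eq:rec}) writes $\bG_n$ as a signed sum indexed by plane trees. An inner node is a $\bZ$ with one child or a $\mathbf T_q$ with $q\ge2$ children. A leaf is a $\bxi$ or a $\tau\sgn\bom$, and each edge carries a factor $\bP$. The number of leaves plus the number of $\bZ$ nodes is $n$. So a tree has at most $2n$ nodes, and there are at most $C^n$ trees. Expand the $p$th power and fix a product of $p$ trees.

Every node other than a $\tau\sgn\bom$ leaf is a $w$-weighted sum over a time, and we call it a row. Its covariate factors $x_{t,k}$ are its slots. One slot points upward and one points to each child. The upward slot of each top row has lag $j$ and is a root.

Write out all sums over times and lags. We take the expectation of each summand and bound its deterministic coefficient by (\ref{eq:P}). An edge between two rows then becomes either a link with nonzero lag or two terminals, each with weight $v_k\mathbf 1\{k\in S\}$. An edge to a $\tau\sgn\bom$ leaf becomes one such terminal and a factor $\epsilon$, because $\tau\le\epsilon v_l$. We split the sum according to which slots have lag $0$, and delete those slots, since $x_{t,0}=1$ and $v_0\le2$. If $j=0$ this removes the roots, which does no harm as $v_0\ge1$. All factors incurred so far are harmless.

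\emph{Step 2: the spikes.} Fix the times and lags, and condition on the stimulus. A group of exactly $q$ of the $\bxi$ rows with a common time $t$ contributes $\chi_q(\bx_t'\bom)$, where
\[
\chi_q:=\phi(1-\phi)^q+(1-\phi)(-\phi)^q .
\]
As $\chi_1=0$, all groups must have size at least two. Assign the function $\chi_q$ to one row of the group and the constant $1$ to the others. We are left with the expectation of a product over the rows. Row $r$ contributes a function $f_r$ of the form in Lemma \ref{lem:diff}, except that a $\bZ$ row contributes $f_r-\E f_r$.

\emph{Step 3: the stimulus.} For each $\bZ$ row expand
\[
f_r-\E f_r=\sum_i\sD_i\prod_{i'<i}\sE_{i'}f_r,
\]
and consider one term, with site $i=i_r$. If $r$ has no slot at this site, give it a new terminal there.

Next consider in turn each occupied site $i$ whose slots all belong to a single row $r$. Write the product of the other rows' factors as a telescoping sum. One term has $\sE_i$ applied to each of these factors. In each remaining term, one row $r'$ receives $\sD_i$, the earlier rows receive $\sE_i$, and the later rows are unchanged.

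In a term of the second kind, give $r'$ a new terminal at site $i$. In the term of the first kind, we may apply $\sE_i$ to row $r$ as well, without changing the expectation. That term vanishes if $r$ is a $\bZ$ row and $i=i_r$. Otherwise, if site $i$ has only one slot, give $r$ a new terminal there.

In every surviving term, each occupied site has at least two slots, and each $\bZ$ row shares a site with another row. There are $O(np)$ new terminals. Each records either a $\sD_i$ at a site where its row had no covariate factor, or an $\sE_i$ at a site where its row had exactly one. By Lemma \ref{lem:diff}, a new terminal with lag $k$ therefore supplies a factor $2B|\theta_k|$, at the price of one derivative. This factor is zero unless $k\in S\setminus\{0\}$.

On the strip $|\operatorname{Im}u|\le1$, the functions $\phi$ and $1-\phi$ are analytic and bounded by $1$. Cauchy's estimates give $\|\phi^{(q)}\|_\infty\le q!$ and $\|\chi_{q'}^{(q)}\|_\infty\le2\,q!$. The total order of differentiation is $O(np)$. So each surviving term is at most a harmless factor times the product of the weights $|\theta_k|$ of the new terminals.

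\emph{Step 4: diagrams.} Let the blocks be the sets of slots with a common site. To record the groups of Step 2, give each $\bxi$ row one more terminal with weight $\mathbf 1\{k=0\}$, and let these terminals form one further block for each group. This forces equal times within a group. The number of possible groupings, choices in Step 3 and partitions into blocks is harmless. Once these are fixed, the terms correspond to distinct admissible labelings of one diagram, with $\Sigma=S\cup\{j\}$.

In this diagram every $\bZ$ row and every $\bxi$ row shares a block with another row. Divide the weights by a constant, and apply Lemma \ref{lem:count} with $\Lambda=L+1$ and $\alpha=v_j$. Each $\bZ$ row and each $\bxi$ row gains a factor $\sqrt{\Lambda/N}\le2\epsilon$. Each $\tau\sgn\bom$ leaf has already supplied a factor $\epsilon$. The total is a harmless multiple of $v_j^p\epsilon^{np}$.

The other two bounds follow by the same steps, with no roots and $\alpha=1$. For the second, there is one top row, with function $1$, no upward slot and $p$ children. For the third, there are $p$ chains of $n$ $\bZ$ rows, whose end slots are terminals with weights concentrated at $k$ and $l$.
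\end{IEEEproof}

\subsection{Construction of the Solution}

Take $n_0:=\lceil12\log M\rceil$ and $p:=2\lceil(d+20)\log M\rceil$, so that $p\ge n_0$. Put $\bar\epsilon:=C_3\epsilon(\log M)^{2\kappa_0}$, with $C_3$ so large that the bounds of Lemma \ref{lem:mom} are at most $e^{-p}\bar\epsilon^{\,np}$ for $n\le n_0$. With $\kappa:=4\kappa_0$ and $c_0$ small, we have $\bar\epsilon\le1/8$ and $\bar\epsilon^2\le\epsilon/16$.

By Markov's inequality, the bound on $\bxi$ from Appendix \ref{app:B}, and a union bound, the following hold with probability at least $1-M^{-d}$:
\begin{gather}
\|\bxi\|_\infty\le\tau/4,\qquad|G_{n,j}|\le\bar\epsilon^{\,n}v_j\quad(2\le n\le n_0,\ 0\le j<M),\label{eq:ev1}\\
\sum_{n=1}^{n_0}\sum_tw_t\big(\bx_t'\bD_n/\bar\epsilon^{\,n}\big)^p\le M^{-10},\label{eq:ev2}\\
|\{\bZ(\bP\bZ)^{n_0-1}\}_{kl}|\le\bar\epsilon^{\,n_0}\quad(k,l\in S).\label{eq:ev3}
\end{gather}
We work on this event. Let $\bar{\bD}:=\sum_{n=1}^{n_0}\bD_n$ and $\bar{\bG}:=\sum_{n=2}^{n_0}\bG_n$. The vector $\bar{\bD}$ is supported on $S$. By (\ref{eq:P}) and (\ref{eq:ev1}),
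\begin{equation}\label{eq:size}
|\bar G_j|\le\epsilon v_j/8,\qquad|\bar\Delta_j|\le C\epsilon v_j=C(\tau+\epsilon b_j).
\end{equation}

\emph{The residual.} Let $\varphi_{t,n}$ be the Taylor coefficients at $z=0$ of
\[
\varphi_t(z):=\phi\Big(\bx_t'\bom+\sum_{n=1}^{n_0}z^n\bx_t'\bD_n\Big)-\phi(\bx_t'\bom).
\]
Put $Q_t:=\max\{1,\max_{n\le n_0}|\bx_t'\bD_n|^{1/n}/\bar\epsilon\}$. For $|z|\le4/Q_t$, the sum inside $\phi$ has modulus at most $1$. Hence $|\varphi_{t,n}|\le2(Q_t/4)^n$. Treating the cases $Q_t=1$ and $Q_t>1$ separately, we get
\[
\Big|\varphi_t(1)-\sum_{n=1}^{n_0}\varphi_{t,n}\Big|\le4^{-n_0}+2Q_t^{n_0}\mathbf 1\{Q_t>1\}.
\]
Since $p\ge n_0$, (\ref{eq:ev2}) gives $\sum_tw_tQ_t^{n_0}\mathbf 1\{Q_t>1\}\le M^{-10}$. By (\ref{eq:rec}),
\[
\sum_{n=1}^{n_0}\sum_tw_t\bx_t\varphi_{t,n}=\widehat{\bH}\bar{\bD}+\sum_{n=2}^{n_0}(\bG_n-\bZ\bD_{n-1})=\bH\bar{\bD}+\bar{\bG}+\bZ\bD_{n_0}.
\]
Moreover, $\|\bZ\bD_{n_0}\|_\infty\le C\|\bD_{n_0}\|_1\le C\sqrt L\,\bar\epsilon^{\,n_0}$. Therefore
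\[
\|\nabla\ell(\bom+\bar{\bD})-(\bxi-\bH\bar{\bD}-\bar{\bG})\|_\infty\le CM^{-10}.
\]
On $S$, the vector in parentheses equals $\tau\sgn\bom$ by construction. For $j\notin S$, Lemma \ref{lem:pop}(a) gives $H_{jk}=0$ for all $k\in S$, and $\epsilon v_j=\tau$. So its $j$th entry is at most $\tau/4+\tau/8$ in absolute value.

\emph{The curvature.} By (\ref{eq:ev3}), the $n_0$th power of $(\bH_{SS})^{-1}\bZ_{SS}$ has norm at most $CL\,8^{-n_0}\le2^{-n_0}$. This matrix thus has spectral radius at most $1/2$, and so $\widehat{\bH}_{SS}\succeq\bH_{SS}/2\succeq c\mathbf I$.

Let $\bD$ be supported on $S$, with $\|\bD-\bar{\bD}\|_2\le1/M$. For each $t$ with $Q_t=1$ we have $|\bx_t'\bD|\le2$, and hence $\phi'(\bx_t'(\bom+\bD))\ge e^{-2}\phi'(\bx_t'\bom)$. The other times contribute at most $B^2LM^{-10}$ to the norm of $\widehat{\bH}_{SS}$. Thus $-\{\nabla^2\ell(\bom+\bD)\}_{SS}\succeq c\mathbf I$ on this ball.

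\emph{The witness.} The function $\bD\mapsto\ell(\bom+\bD)-\tau(\sgn\bom)'\bD$ on $\mathbb R^S$ is strongly concave on the ball, and its gradient at the center has norm at most $CM^{-9}$. It therefore has a stationary point $\bD^*$ with $\|\bD^*-\bar{\bD}\|_2\le CM^{-9}$. Passing from $\bar{\bD}$ to $\bD^*$ changes each entry of $\nabla\ell$ by at most $CM^{-8}$. As $\tau>1/M$ and $M$ is large,
\[
\nabla_j\ell(\bom+\bD^*)=\tau\sgn\omega_j\quad(j\in S),\qquad|\nabla_j\ell(\bom+\bD^*)|<\tau\quad(j\notin S).
\]
By (\ref{eq:size}), $|\Delta_j^*|\le C(\tau+\epsilon b_j)$, where $C$ does not depend on $C_0$ or $c_0$. For large $C_0$ and small $c_0$, this is less than $|\omega_j|$ for every $j\in S$. So $\bom+\bD^*$ has the signs of $\bom$ and satisfies the optimality conditions of (\ref{eq:est}). It obeys the stated bound, because $a_j=\tau$ on $S$.

Any other solution has the same values $\bx_t'\widehat{\bom}$, and hence the same gradient. It therefore vanishes outside $S$, and it equals $\bom+\bD^*$ because $\widehat{\bH}_{SS}\succ0$. \hfill$\blacksquare$

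\end{document}
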